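# Corner-CUSUM: Sharp Quasi-Polynomial Delay for Online Change Detection under Column-Wise Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a linear system must tolerate errors in the system matrix. RoS-Guard models these errors by giving each column its own uncertainty set. We let the matrix fluctuate within these sets and ask how the optimal delay depends on the margin $\rho$ between a change and normal behavior. The dependence is not polynomial, even with three sensors. For three sensors with small polyhedral uncertainty, and for two states with small ball uncertainty, the minimax delay at a large false alarm period $\gamma$ is

$$\exp\Big\{\Big(\frac{16G}{\pi^3}+o(1)\Big)\log^2\frac1\rho\Big\}\,\log\gamma\qquad(\rho\to0),$$

where $G$ is Catalan's constant. The lower bound extends to larger systems, and an explicit CUSUM attains the upper bound. Both follow from the asymptotic solution of an extremal problem: find the largest margin with which a polynomial bounded on the bidisc separates one quadrant from the other three.

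## Introduction

An OCD procedure watches a data stream and must raise an alarm soon after a change, but rarely before it. In power grids and MIMO links, the observations are noisy linear images of an unknown state. The matrix is known only approximately and moves with the environment.

RoS-Guard (Zhu, Huang, and Yang 2025) confines each column of the matrix to a set such as a polytope or a ball. Its score optimizes over these sets afresh at every step. Under Wald's approximation, its delay is bounded by $2h\sigma^2/\rho_L^2$, where $\rho_L$ is the smallest change magnitude. The threshold $h$ in its false alarm guarantee is proportional to $\gamma$. One might expect a better detector to replace $\gamma$ by $\log\gamma$ and keep a polynomial dependence on the magnitude.

We show that no detector robust to a fluctuating matrix can do this. Column-wise uncertainty gives the set of normal signals *corners*. An attacker who randomizes over many scales around a corner can imitate normal data to a precision finer than every power of the margin. Our contributions are the following.

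- We solve the quadrant separation problem to leading order, with the constant $8G/\pi^3$ and no restriction on the degree.
- We prove a delay lower bound for all detectors whenever the set of normal signals has a corner.
- We construct a detector, Corner-CUSUM, that matches the leading constant for two families of systems. The constant does not depend on the noise level, the corner angle, or the nominal matrix.

## Related Work

Zhang and Wang (2018) study time-varying changes with a known matrix. Robust OCD through least favorable distributions was developed by Unnikrishnan, Veeravalli, and Meyn (2011) and Molloy and Ford (2017). Such results express the delay through an information number. The difficulty here is to evaluate that number.

Lehmann (1952) observed that a quadrant hypothesis on Gaussian means has no nontrivial unbiased test. Our result is a quantitative form of this obstruction. Unbiased estimation of polynomials, paired with mixture lower bounds, is standard for nonsmooth functionals (Cai and Low 2011) and in tolerant testing (Kania et al. 2025). Those works concern rates in growing dimension.

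The closest mathematical work concerns intersections of halfspaces. Beigel, Reingold, and Spielman (1995) sign-represent them using the rational functions of Newman (1964), and Klivans and Servedio (2008) obtain quasi-polynomial margins this way. Sherstov (2013) proves the matching logarithmic degree bound for two majorities. Bun and Juvekar (2026) bound by $2^{O(D^2)}$ the coefficients of degree-$D$ polynomials that nearly sign-represent a quadrant. The squared-logarithmic scale is therefore already visible in this literature, with unspecified constants. We determine the constant and show that it governs detection delay.

Our lower bound uses the amoeba inequality of Passare and Rullgård (2004). Our construction uses a curve parametrized by two Blaschke products, a distinguished variety in the sense of Agler and McCarthy (2005). Its nodes are of a type familiar from sinc methods (Stenger 1993).

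## Problem Statement

We observe $x_t=m_t+n_t\in\mathbb R^M$, where the $n_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Before the change time $t_a$, we have $m_t=H_t\theta_t$ with arbitrary $H_t\in\mathcal S$ and $\theta_t\in\mathbb R^N$. Here $N<M$, and $\mathcal S$ is a compact set of matrices of rank $N$. Normal signals form the closed cone

$$\mathcal C=\{H\theta:H\in\mathcal S,\ \theta\in\mathbb R^N\},$$

which we assume is not all of $\mathbb R^M$. After the change, the residual $P_H^\perp m_t$ has norm at least $\rho$ for every $H\in\mathcal S$.

Signal power stays in a fixed range, $\Omega=\{r_0\le\|m\|\le r_1\}$ with $0<r_0<r_1$. Thus the means before and after the change are arbitrary deterministic sequences in

$$X_0=\Omega\cap\mathcal C,\qquad X_1=\{m\in\Omega:\operatorname{dist}(m,\mathcal C)\ge\rho\}.$$

Following Lorden (1971), the delay of a stopping time $\Gamma$ is

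$$J(\Gamma)=\sup_{t_a,(m_t)}\operatorname{ess\,sup}\ \mathbb E[(\Gamma-t_a+1)^+\mid\mathcal F_{t_a-1}].$$

Let $D(\gamma,\rho)$ be the infimum of $J(\Gamma)$ subject to $\mathbb E\Gamma\ge\gamma$ for every sequence of means in $X_0$.

Fix a nominal matrix $\bar H$ of rank $N$. Column-wise uncertainty means $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_N$. We consider two types.

- **Polyhedral:** $M\ge3$, and each $\mathcal S_i$ is a polytope with nonempty interior.
- **Ball:** $N\ge2$, and each $\mathcal S_i$ is a Euclidean ball of radius $\delta>0$ about the column $\bar h_i$.

In both types, $\mathcal S_i$ lies within a small distance of $\bar h_i$ that depends only on $\bar H$. We write

$$L=\log\frac1\rho,\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \kappa=\frac{8G}{\pi^3}=0.2363\ldots$$

All statements are for sufficiently small $\rho$ and all $\gamma\ge2$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the system but not on $\rho$ or $\gamma$.

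## Corner-CUSUM

The detector has two ingredients: a polynomial that separates the means, and a bounded estimator of that polynomial.

### From a Polynomial to a Score

A real polynomial $F$ *separates with margin* $\eta$ if $F\le-\eta$ on $X_0$ and $F\ge\eta$ on $X_1$. For a standard Gaussian vector $Z$ and a clipping level $T$, define

$$\widehat F(x)=\mathbb EF(x+i\sigma Z),\qquad s(x)=\max\{-1,\min\{1,\widehat F(x)/T\}\}.\tag{1}$$

### The Corner Polynomial

For small $\varepsilon>0$, set

$$\ell=\log\frac1\varepsilon,\quad \Lambda=\ell+5\log\ell,\quad \omega=\frac{\pi^2}{2\Lambda},\quad d=\Big\lceil\frac{3\log\Lambda}{\omega}\Big\rceil,\quad \alpha_j=\operatorname{sech}(j\omega).$$

Thus $d\asymp\ell\log\ell$. With products over $1\le j\le d$, let

$$A_a(t)=\prod(t-\alpha_j)-a\prod(t+\alpha_j),\qquad B_b(t)=\prod(1-\alpha_jt)-b\prod(1+\alpha_jt).$$

Let $Q(a,b)$ be their Sylvester resultant in $t$, scaled so that $Q(a,0)$ has leading coefficient $(-1)^d$. It has degree at most $d$ in each variable. The corner polynomial is

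$$P(a,b)=-4^{-d}\,\mathbb E\,Q(\xi a,\xi'b),\tag{2}$$

where $\xi,\xi'$ are independent and uniform on $[1/2,1]$.

For ball uncertainty with $N=2$, there are quadratic forms $u,v$ with $\mathcal C=\{\min(u,v)\le0\}$. We take $F=P(u-2\varepsilon,v-2\varepsilon)$ with $\varepsilon=c\rho$. For polytopes, we combine finitely many such expressions with polynomial weights.

**Algorithm 1 (Corner-CUSUM).**

1. Construct $F$, its margin $\eta$, and $T$ as in the proof of Theorem 3.
2. Set $\Delta=\eta/(2T)$ and $V_0=0$.
3. On receiving $x_t$, set $V_t=\max\{V_{t-1},0\}+\Delta s(x_t)$.
4. Stop when $V_t\ge\log\gamma$.

## Theoretical Analysis

We first state the extremal result and then the two delay bounds. Complete proofs are in Appendix A.

### The Best Margin at a Corner

Let $\eta_*(\varepsilon)$ be the supremum of those $\eta$ for which some real polynomial $F(a,b)$ satisfies $|F|\le1$ on the closed unit bidisc of $\mathbb C^2$ and

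$$F(a,b)\ge\eta,\qquad F(-a,b),\,F(a,-b),\,F(-a,-b)\le-\eta\qquad(a,b\in[\varepsilon,1]).\tag{3}$$

**Theorem 1.** *As $\ell=\log(1/\varepsilon)\to\infty$,*

$$\eta_*(\varepsilon)=\exp\{-\kappa\ell^2+O(\ell\log\ell)\}.$$

*Proof Sketch.* The signs in (3) force a complex zero on every torus with radii in $[\varepsilon,1]$. The torus average of $\log|F|$ then satisfies a Monge–Ampère inequality on a square. Solving the corresponding equation bounds $\eta_*$ from above. The polynomial (2) attains the bound. ∎

### Lower Bound on the Worst-Case Delay

A point $z$ in the interior of $\Omega$ is a *corner* if, near $z$, the set $\mathcal C$ equals $\{\min(u,v)\ge0\}$ or $\{\min(u,v)\le0\}$. Here $u,v$ are polynomials that vanish at $z$ and have independent gradients there.

**Theorem 2.** *If $\mathcal C$ has a corner, then*

$$D(\gamma,\rho)\ge\min\{\gamma,\,e^{2\kappa L^2}\log\gamma\}\,e^{-O(L\log L)}.$$

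*Every system of polyhedral or ball type has a corner.*

*Proof Sketch.* A hyperplane separating the normal and changed Gaussian mixtures defines an entire function of the mean. Theorem 1 bounds its margin, so two of these mixtures are very close. A change of measure then bounds the delay. ∎

### Upper Bound on the Worst-Case Delay

**Theorem 3.** *With suitable $F$ and $T$, Algorithm 1 meets the false alarm constraint and has delay at most:*

*(a) $e^{2\kappa L^2+O(L\log^2L)}\log\gamma$, for polyhedral type with $M=3$ and ball type with $N=2$;*

*(b) $e^{O(L^2)}\log\gamma$, for every semialgebraic $\mathcal S$;*

*(c) $O(\rho^{-2}L^2\log\gamma)$, for $\mathcal S=\{H:\|H-\bar H\|_{\rm op}\le\delta\}$ with $0<\delta<\sigma_{\min}(\bar H)$.*

*Proof Sketch.* The score (1) retains the margin of $F$ up to a factor $e^{O(L\log^2L)}$, and the delay is governed by its inverse square. The three parts use the polynomial (2), the Beigel–Reingold–Spielman construction, and a single quadratic form, respectively. ∎

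The rule that always stops at $\lceil\gamma\rceil$ is also admissible. Theorems 2 and 3 therefore give the main result.

**Corollary 1.** *For polyhedral type with $M=3$, and for ball type with $N=2$ and any $M\ge3$,*

$$D(\gamma,\rho)=\min\Big\{\gamma,\ \exp\Big(\frac{16G}{\pi^3}L^2\Big)\log\gamma\Big\}\,e^{O(L\log^2L)},$$

*uniformly in $\gamma\ge2$.*

The ball case includes $N=2$, $M=4$, the dimensions of the RoS-Guard MIMO testbed. Part (c) shows that the shape of the uncertainty matters: one ball for the whole matrix permits polynomial delay, while one ball per column does not.

## Conclusion

Under fluctuating column-wise uncertainty, the optimal delay is quasi-polynomial in the inverse margin. For two families of systems, its exponent has the exact leading constant $16G/\pi^3$. For other polyhedral and ball systems, where three or more boundary faces may meet, we obtain this constant as a lower bound and determine the exponent only up to a constant factor. The results are asymptotic in $\rho$, and we make no empirical claim at moderate margins. A matrix known to be constant in time poses a different problem, which we do not treat.

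## Appendix A: Theoretical Analysis

### Proof of Theorem 1

Let $F$ be a nonzero polynomial in two variables. Its *amoeba* is the image of its zeros in $(\mathbb C\setminus\{0\})^2$ under $(a,b)\mapsto(\log|a|,\log|b|)$. Its *Ronkin function* $R(x,y)$ is the average of $\log|F|$ over the torus $|a|=e^x$, $|b|=e^y$. This function is finite, convex, and nondecreasing in each variable.

We use two published facts.

- **Amoeba inequality** (Passare and Rullgård 2004; see Mikhalkin and Rullgård 2000, Corollary 2). On the amoeba, the Monge–Ampère measure of $R$ is at least $\pi^{-2}$ times Lebesgue measure.
- **Comparison principle** (Rauch and Taylor 1977). Let $W,U$ be convex and continuous on the closure of a bounded convex domain. If $W\le U$ on the boundary and the Monge–Ampère measure of $W$ dominates that of $U$, then $W\le U$.

We also use the identity $\int_0^\infty x\operatorname{sech}x\,dx=2G$.

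**Lemma 1.** *There is a continuous convex $U$ on $[-1,1]^2$, smooth inside and zero on the boundary, with $\det\nabla^2U=1$ and $U(0,0)=-8G/\pi^2$.*

*Proof.* We use the classical partial Legendre transform. Start planar Brownian motion at height $y\in(-1,1)$, and let $\xi_y$ be its horizontal displacement on leaving the strip $|y|<1$. This variable has a positive, continuous, even density and variance $1-y^2$. For $y=0$, the density is $\frac12\operatorname{sech}(\pi\xi/2)$.

The function $w(p,y)=\mathbb E|p+\xi_y|$ is harmonic in the strip. It has $w_{pp}>0$, and $w_p(\cdot,y)$ has range $(-1,1)$. Put

$$U(x,y)=\sup_p\{px-w(p,y)\}.$$

At the maximizing $p$,

$$U_{xx}=\frac1{w_{pp}},\qquad U_{xy}=-\frac{w_{py}}{w_{pp}},\qquad U_{yy}=-w_{yy}+\frac{w_{py}^2}{w_{pp}}.$$

Hence $\det\nabla^2U=-w_{yy}/w_{pp}=1$, and $U$ is convex.

The bounds $|p|\le w\le\sqrt{p^2+1-y^2}$ give $-\sqrt{(1-x^2)(1-y^2)}\le U\le0$, which proves the boundary condition. Finally,

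$$U(0,0)=-\mathbb E|\xi_0|=-\int_0^\infty\xi\operatorname{sech}(\pi\xi/2)\,d\xi=-8G/\pi^2.\qquad∎$$

**Lemma 2.** $\log\eta_*(\varepsilon)\le-\kappa\ell^2+O(\ell\log\ell)$.

*Proof.* Let $F$ be bounded by one on the bidisc and satisfy (3) with $\eta>0$. Suppose it has no zero on the torus with radii $a,b\in[\varepsilon,1]$. By the argument principle, $F(\cdot,z)$ has the same number $k$ of zeros in the disc of radius $a$ for every $|z|=b$.

For $z=\pm b$, the nonreal zeros occur in conjugate pairs, so $F(a,z)F(-a,z)$ has sign $(-1)^k$. The product of the four values $F(\pm a,\pm b)$ is then positive, contradicting (3). Thus the amoeba contains $[-\ell,0]^2$.

Put $\ell'=\ell-\log\ell$ and define, on $[-1,1]^2$,

$$W(x,y)=\frac{\pi}{\ell'^2}\,R\big(\ell'(|x|-1),\,\ell'(|y|-1)\big).$$

This function is convex because $R$ is convex and nondecreasing. It is nonpositive because $|F|\le1$. By the amoeba inequality in each open quadrant, its Monge–Ampère measure dominates Lebesgue measure. Comparison with Lemma 1 gives $R(-\ell',-\ell')\le-\kappa\ell'^2$.

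Now apply the Poisson inequality for $\log|F|\le0$ in each variable, on circles of radius $e^{-\ell'}=\ell\varepsilon$. Each Poisson kernel at the point $\varepsilon$ is at least $(\ell-1)/(\ell+1)$. Therefore

$$\log\eta\le\log F(\varepsilon,\varepsilon)\le-\Big(\frac{\ell-1}{\ell+1}\Big)^2\kappa\ell'^2.\qquad∎$$

For the converse, define

$$f(t)=\prod_{j=1}^d\frac{t-\alpha_j}{t+\alpha_j},\qquad g(t)=f(1/t),\qquad \beta_j=f(1/\alpha_j)\in(0,1).$$

Both $|f|$ and $|g|$ are less than one in the right half-plane, equal to one on the imaginary axis, and greater than one in the left half-plane.

**Lemma 3.** *For small $\varepsilon$:*

*(i) $|f|<\varepsilon$ on $[\Lambda^{-2},1]$;*

*(ii) $f>0$ and $f'>0$ on $[1,\infty)$, and $f>1/2$ on $[\Lambda^2,\infty)$;*

*(iii) $\prod_j\beta_j\ge e^{-\kappa\Lambda^2}$.*

*Proof.* (i) Write $t=\operatorname{sech}\xi$ with $0\le\xi\le\log(2\Lambda^2)$. We may assume $f(t)\ne0$. Let $k(x)=\log\coth(|x|/2)$. On $(0,\infty)$, this function is decreasing, is at most $\log(1+2/x)$, and has integral $\pi^2/4$. Factoring $\cosh j\omega\pm\cosh\xi$ gives

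$$-\log|f(t)|=\sum_{1\le|j|\le d}k(j\omega-\xi).$$

On either side of $\xi$, the $n$th nearest nonzero point of $\omega\mathbb Z$ is within distance $(n+1)\omega$. The sum over all $j\ne0$ is therefore at least

$$\frac2\omega\int_{2\omega}^\infty k\ \ge\ \Lambda-4\log\Lambda-O(1).$$

For $|j|>d$, we have $|j\omega-\xi|\ge\log(\Lambda/2)$. Since $k(x)=O(e^{-|x|})$ there, these terms total $O(1/(\omega\Lambda))=O(1)$. Hence $-\log|f(t)|>\ell$.

(ii) On $[1,\infty)$, every factor is positive with positive derivative, and $f(t)\ge1-2d/t$.

(iii) By monotonicity in both indices,

$$-\sum_j\log\beta_j=\sum_{i,j}2\operatorname{artanh}(\alpha_i\alpha_j)\le\omega^{-2}\int_0^\infty\!\!\int_0^\infty2\operatorname{artanh}(\operatorname{sech}x\operatorname{sech}y)\,dx\,dy.$$

For $0\le a<1$, the integral $\int_0^\infty2\operatorname{artanh}(a\operatorname{sech}x)\,dx$ equals $\pi\arcsin a$. Indeed, both vanish at zero and have derivative $\pi/\sqrt{1-a^2}$. Integrating by parts, the double integral is

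$$\pi\int_0^\infty\arcsin(\operatorname{sech}y)\,dy=\pi\int_0^\infty y\operatorname{sech}y\,dy=2\pi G.$$

Finally, $2\pi G/\omega^2=\kappa\Lambda^2$. ∎

**Lemma 4.** *The polynomial $P$ is bounded by one on the unit bidisc. If $(a,b)\in[-\frac12,\frac12]^2$ and $|\min(a,b)|\ge2\varepsilon$, then $P(a,b)$ has the sign of $\min(a,b)$, and*

$$|P(a,b)|\ge C^{-d}\big(e^{-\kappa\ell^2}+|a|^d+|b|^d\big).\tag{4}$$

*Proof.* The roots of $B_0$ are the $1/\alpha_j$, so $Q(a,0)=\prod_j(\beta_j-a)$. For $a\notin\{1,\beta_1,\dots,\beta_d\}$, the product formula over the roots of $A_a$ gives

$$Q(a,b)=\prod_j(\beta_j-a)\prod_{f(t)=a}\Big(1-\frac b{g(t)}\Big).\tag{5}$$

Roots are counted with multiplicity. Exceptional values of $a$ are handled below by continuity.

Since $t^dA_a(1/t)=B_a(t)$, we have $Q(b,a)=\pm Q(a,b)$. The sign is positive because $Q(0,0)\ne0$.

*Size.* If $|a|=|b|=1$, the roots in (5) lie on the imaginary axis, where $|g|=1$. Thus $|Q|\le4^d$ on the unit torus, and hence on the bidisc.

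*Signs.* Let $a,b$ be real, with $\varepsilon\le|a|\le1/2$ and $|b|\le1/2$. Nonreal roots contribute nonnegative conjugate pairs to (5). There are no roots in $(-\infty,0]$ or $[\Lambda^{-2},1]$. Roots in $(0,\Lambda^{-2})$ contribute positive factors, because $g>1/2$ there.

If $a<0$, there are no other real roots and the first product is positive. Hence $Q\ge0$. By symmetry, $Q\ge0$ on $[-\frac12,\frac12]^2$ whenever $\min(a,b)\le-\varepsilon$.

If $a,b\ge\varepsilon$, there is exactly one further real root $t_+$. It is simple and lies in $(1,\Lambda^2)$. Since $f$ increases on $[1,\infty)$, the factor $\beta_j-a$ has the sign of $1-\alpha_jt_+$. The first product in (5) therefore has the sign of $g(t_+)$.

By Lemma 3(i), $|g(t_+)|<\varepsilon\le b$. So $1-b/g(t_+)$ has the sign opposite to $g(t_+)$, and $Q\le0$.

*Margin.* Let $q$ have degree at most $d$ in each of two variables. Every coefficient of $q$ is at most $C^d$ times the average of $|q|$ over $[1/2,1]^2$. To see this, expand $q$ in the Legendre basis of that square. The expansion coefficients are at most $(2d+1)^2$ times the average, and the basis polynomials have coefficients at most $C^d$.

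Apply this to $q(\xi,\xi')=Q(\xi a,\xi'b)$, which does not change sign on the square. Its coefficients include $\prod\beta_j$, $\pm a^d$, and $\pm b^d$. Lemma 3(iii) and $\Lambda^2=\ell^2+O(d)$ now give (4). ∎

*Proof of Theorem 1.* Lemma 2 is the upper bound. For the lower bound, construct $P$ with parameter $\varepsilon/4$ and use $P(a/2,b/2)$. ∎

### Geometry of the Uncertainty Sets

Write $m=\bar H\vartheta+e$, where $e$ is orthogonal to the columns of $\bar H$.

**Lemma 5.** *Both types of system have a corner. Moreover:*

*(i) For ball type with $N=2$, there are quadratic forms $u,v$ with $\min(u,v)\le0$ on $X_0$ and $\min(u,v)\ge c\rho$ on $X_1$.*

*(ii) For polyhedral type with $M=3$, there is a pointed, full-dimensional polyhedral cone $K$ such that $\mathcal C=K\cup(-K)$ if $N=1$, and $\mathbb R^3\setminus\mathcal C=\operatorname{int}K\cup(-\operatorname{int}K)$ if $N=2$.*

*Proof.* It suffices to find a nonzero point with the required local description, since scaling moves it inside $\Omega$.

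*Balls.* We have $m\in\mathcal C$ exactly when $\|m-\bar H\theta\|\le\delta\|\theta\|_1$ for some $\theta$. For $s\in\{\pm1\}^N$, let $w_s$ be the vector in the column space of $\bar H$ with $\bar H^Tw_s=\delta s$. Put $c_s=\sqrt{1-\|w_s\|^2}$. Direct minimization gives

$$\min_\theta\{\|m-\bar H\theta\|-\delta s\cdot\theta\}=c_s\|e\|-\delta s\cdot\vartheta.$$

Thus $\mathcal C=\bigcup_s\{q_s\le0\}$, where $q_s=c_s^2\|e\|^2-\delta^2(s\cdot\vartheta)^2=q_{-s}$.

Take $s=(1,\dots,1)$ and $s'=(-1,1,\dots,1)$. Choose

$$\vartheta_2=\dots=\vartheta_N=1,\qquad\vartheta_1=(N-1)\frac{c_s-c_{s'}}{c_s+c_{s'}},\qquad\|e\|=\frac{2\delta(N-1)}{c_s+c_{s'}}.$$

Then $q_s=q_{s'}=0$, and their gradients in $\vartheta$ are nonzero multiples of $s$ and $s'$. Any $s''\notin\{\pm s,\pm s'\}$ has $|s''\cdot\vartheta|\le N-3+|\vartheta_1|$. For small $\delta$, this gives $q_{s''}>0$. The point is therefore a corner.

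If $m\in X_1$, shortening $e$ until $q_s=0$ shows that $c_s\|e\|-\delta|s\cdot\vartheta|\ge c_s\rho$ for every $s$. Also $\|e\|>\delta\|\vartheta\|_1$ and $\|m\|\ge r_0$, so $\|e\|\ge c$. Hence $q_s(m)\ge c\rho$, which proves (i).

*Polytopes with $M-N\ge2$.* The set $K=\{H\theta:H\in\mathcal S,\ \theta\ge0\}$ is a full-dimensional polyhedral cone. If $m=H\theta$, then $\vartheta=\bar H^+H\theta$, and $\bar H^+H$ is close to the identity. Hence $\mathcal C$ and $K$ agree on the open set $\|\vartheta-\mathbf1\|_\infty<1/2$.

The section $K\cap\{\vartheta=\mathbf1\}$ is nonempty and bounded, so it has a vertex. At least $M-N\ge2$ independent facet constraints are active there. The vertex thus belongs to a face of $K$ of codimension two. Nearby points in the relative interior of that face are corners. When $N=1$, the cone $K$ is pointed and $\mathcal C=K\cup(-K)$.

*Polytopes with $M-N=1$.* We have $m\notin\mathcal C$ exactly when $\det[H,m]\ne0$ for all $H\in\mathcal S$. By connectedness and multilinearity, this means that the determinant has one strict sign at all vertices of $\mathcal S$. The complement of $\mathcal C$ is therefore $\operatorname{int}K\cup(-\operatorname{int}K)$ for a polyhedral cone $K$. Its interior is nonempty because the sets $\mathcal S_i$ are small.

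If $K$ contained a line $\mathbb Rz$, then $\det[H,z]$ would vanish on an open set of matrices, which is impossible. So $K$ is pointed. Since $M\ge3$, it has a nonzero face of codimension two. The relative interior of that face consists of corners. ∎

### Proof of Theorem 2

By Lemma 5, only the delay bound remains.

*Close mixtures.* Let $\phi_m$ be the density of $\mathcal N(m,\sigma^2I)$, and let $w(x)=\min_{\|m\|\le r_1}\phi_m(x)$. We work in $L^2(dx/w)$. For $m$ in a compact subset of $\mathbb C^M$,

$$|\phi_m(x)|^2/w(x)\le C\exp\{-\|x\|^2/(2\sigma^2)+C\|x\|\}.\tag{6}$$

Let $\nu$ be the distance between the convex hulls of $\{\phi_m:m\in X_0\}$ and $\{\phi_m:m\in X_1\}$. If $\nu>0$, separation gives a real unit vector $\psi$ and a number $b_0$ such that

$$F(m)=\int\phi_m\psi\,\frac{dx}w-b_0$$

is at most $-\nu/2$ on $X_0$ and at least $\nu/2$ on $X_1$. By (6), $|b_0|\le C$, and $F$ is entire with locally uniform bounds independent of $\rho$.

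At the corner, the map $(u,v)$ has a real-analytic local right inverse $\Phi$. For a small fixed $\tau$, it extends holomorphically beyond the closed bidisc of radius $\tau$.

Since $u,v$ are locally Lipschitz, for $a,b\in[C\rho,1]$ the point $\Phi(\tau a,\tau b)$ lies in one of $X_0,X_1$. The three other sign choices lie in the other set. The function $\pm F(\Phi(\tau a,\tau b))/C$, and hence a sufficiently long Taylor polynomial of it, is admissible in (3) with $\varepsilon=C\rho$ and $\eta=c\nu$. Theorem 1 gives

$$\nu\le e^{-\kappa L^2+O(L\log L)}.$$

This bound also holds if $\nu=0$. So there are finite mixtures $p_0,p_1$, with means in $X_0,X_1$ respectively, such that

$$\operatorname{KL}(p_1\|p_0)\le\int\frac{(p_1-p_0)^2}{p_0}\le\int\frac{(p_1-p_0)^2}{w}\le\frac1A,\qquad A=e^{2\kappa L^2-CL\log L}.$$

*Change of measure.* We follow the window argument of Lai (1998). Let $\Gamma$ be admissible with finite delay $J\ge1$, and put $n=\lceil2J\rceil\le3J$. We may assume $n<\gamma/(4e)$, since otherwise the theorem holds.

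Averaging over the means shows that $\mathbb E_0\Gamma\ge\gamma$ for independent samples from $p_0$. Hence some $t$ with $\mathbb P_0(\Gamma\ge t)>0$ satisfies

$$\mathbb P_0(\Gamma<t+n\mid\Gamma\ge t)\le n/\gamma.$$

Otherwise, summing over consecutive blocks would give $\mathbb E_0\Gamma<\gamma$.

Now change from $p_0$ to $p_1$ at time $t$. Markov's inequality, applied to each sequence of means and then averaged, makes the same conditional probability at least $1/2$. Data processing gives

$$n/A\ge\tfrac12\log(\gamma/n)-\log2=\tfrac12\log\frac\gamma{4n}.$$

In particular, $n\ge A/2$. If $\gamma\le A^4$, this implies $n\ge A\log\gamma/(8\log A)$. If $\gamma>A^4$, then either $n\ge\sqrt\gamma/4\ge A\log\gamma/16$, or the displayed inequality gives $n\ge A\log\gamma/4$. Since $\log A=O(L^2)$, the theorem follows. ∎

### Proof of Theorem 3

**Lemma 6.** *Suppose $|s|\le1$, with $\mathbb E_ms\le-\Delta$ on $X_0$ and $\mathbb E_ms\ge\Delta$ on $X_1$. Then the recursion in Algorithm 1 meets the false alarm constraint and has delay at most $(1+\log\gamma)/\Delta^2$.*

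*Proof.* Before the change, Hoeffding's lemma gives $\mathbb Ee^{\Delta s}\le1$. Let $Y_0=0$ and $Y_t=(1+Y_{t-1})e^{\Delta s(x_t)}$. Then $Y_t\ge e^{V_t}$ for $t\ge1$, and $Y_t-t$ is a supermartingale. Thus $\mathbb E(\Gamma\wedge t)\ge\gamma\,\mathbb P(\Gamma\le t)$, which implies $\mathbb E\Gamma\ge\gamma$.

After the change, $V_t$ dominates the sum of the new increments. Each has mean at least $\Delta^2$ and size at most one. Optional stopping gives the delay bound. ∎

**Lemma 7.** *Let $F$ have degree $O(L\log L)$ and coefficients of size at most $e^{O(L\log L)}$. Suppose it separates with margin $\eta\ge e^{-O(L^2)}$. Then for some $T=e^{O(L\log^2L)}$, the score (1) satisfies Lemma 6 with $\Delta=\eta/(2T)$.*

*Proof.* Let $Z'$ be an independent copy of $Z$. The coordinates of $Z'+iZ$ are independent and rotation invariant, so $\mathbb E\widehat F(m+\sigma Z')=F(m)$.

Choose $n\asymp L\log L$ at least as large as the degree. Gaussian moment bounds give $|\widehat F(x)|\le(Cn)^n(1+\|x\|)^n$. Put $T=(Cn)^n(1+r_1+\sigma n)^n$.

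For $m\in\Omega$, clipping occurs only if $\|Z'\|>n$, which has probability at most $Ce^{-n^2/4}$. By Cauchy–Schwarz, it changes the mean of $\widehat F$ by at most $e^{O(n\log n)-n^2/8}\le\eta/2$. ∎

It remains to construct the separating polynomials. The coefficients of $P$ are at most one in size by Lemma 4. The degree and coefficient conditions of Lemma 7 therefore follow directly from the formulas below.

**Part (a), balls.** Scale the forms in Lemma 5(i) so that $|u|,|v|\le1/4$ on $\Omega$. Choose $\varepsilon=c\rho$ so that $\min(u,v)\ge4\varepsilon$ on $X_1$. By Lemma 4, $F=P(u-2\varepsilon,v-2\varepsilon)$ separates with margin $e^{-\kappa L^2-O(L\log L)}$. Lemmas 6 and 7 give the delay bound.

**Part (a), polytopes.** Let $K$ be as in Lemma 5(ii). Let $\lambda_1,\dots,\lambda_k$ be its facet forms in cyclic order, and let $\lambda_0$ be a linear form positive on $K\setminus\{0\}$. Put

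$$E_j=\{\lambda_j=\lambda_{j+1}=0\},\qquad\zeta(m)=\operatorname{dist}\Big(m,\bigcup_jE_j\Big),$$

where $\lambda_{k+1}=\lambda_1$. Cover $\Omega$ by finitely many relatively open sets $O_j$, independent of $\rho$, such that $K\cup(-K)=\{\min(u_j,v_j)\ge0\}$ near the closure of $O_j$:

- For $j\le k$, take a thin neighborhood of $\Omega\cap E_j$ that avoids the other lines, with $(u_j,v_j)=(\lambda_0\lambda_j,\lambda_0\lambda_{j+1})$.
- Cover the rest by small balls that avoid all the lines. Take $v_j$ to be a positive constant, and $u_j$ to be either some $\lambda_0\lambda_i$ or a nonzero constant.

Wherever $\lambda_0$ is used, choose the set small enough that $|\lambda_0|$ is bounded below on it. Scale so that $|u_j|,|v_j|\le1/4$ on all of $\Omega$. With $\varepsilon=c\rho$, define

$$P_j=\begin{cases}-P(u_j+2\varepsilon,\,v_j+2\varepsilon),&N=1,\\ P(u_j-2\varepsilon,\,v_j-2\varepsilon),&N=2.\end{cases}$$

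For small $c$, points of $O_j\cap X_1$ satisfy $|\min(u_j,v_j)|\ge4\varepsilon$. Also $\max(|u_j|,|v_j|)\ge\zeta/C$ on $O_j$. On $O_j\cap(X_0\cup X_1)$, the shifted arguments have maximum modulus at least $2\varepsilon$, so shifting reduces this maximum by at most half.

By Lemma 4, $|P_j|\le1$ on $\Omega$. On $O_j\cap(X_0\cup X_1)$, it has the required sign and satisfies

$$|P_j|\ge C_1^{-d}\big(e^{-\kappa\ell^2}+\zeta^d\big)\tag{7}$$

for a fixed $C_1$.

Next we construct the weights. Let $\zeta_j$ be the product of the squared distances to the lines $E_i$ with $i\ne j$. This polynomial is positive on $O_j$ and at most $C\zeta$ on $\Omega\setminus O_j$.

Choose continuous functions $\chi_j$ that vanish outside $O_j$ and satisfy $\max_j\zeta_j\chi_j^2\ge2$ on $\Omega$. Approximate them uniformly by polynomials $q_j$, and put $w_j=\zeta_jq_j^2$. For a sufficiently close approximation, independent of $\rho$:

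- every $m\in\Omega$ lies in some $O_j$ with $w_j(m)\ge1$;
- $w_j\le\zeta/(2C_1)$ on $\Omega\setminus O_j$.

Set $F=\sum_jw_j^dP_j$. At $m\in X_0\cup X_1$, all terms with $m\in O_j$ have the required sign or vanish, and one is at least as large as the right side of (7). The remaining terms total at most $C(\zeta/(2C_1))^d\le C_1^{-d}\zeta^d$ in absolute value.

Hence $F$ separates with margin $C_1^{-d}e^{-\kappa\ell^2}$. Lemmas 6 and 7 finish part (a).

**Part (b).** This is the Beigel–Reingold–Spielman construction. A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak, Coste, and Roy 1998, Theorem 2.7.2). So we may write

$$\mathcal C=\bigcup_{i\le k}\bigcap_{j\le k}\{p_{ij}\ge0\},\qquad |p_{ij}|\le\tfrac12\text{ on }\Omega.$$

Let $\psi=\max_i\min_jp_{ij}$. The continuous semialgebraic functions $\max(-\psi,0)$ and $\operatorname{dist}(\cdot,\mathcal C)$ have the same zeros on the compact set $\Omega$. By the Łojasiewicz inequality (ibid., Corollary 2.6.7), the first dominates a constant multiple of a power of the second. Thus $\psi\le-2\varepsilon$ on $X_1$, with $\varepsilon=c\rho^C$.

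Put

$$p(t)=\prod_{j=0}^{\lceil\log_2(1/\varepsilon)\rceil}(t+2^{-j})^k,\qquad S(t)=\frac{p(t)^2}{p(t)^2+p(-t)^2}.$$

On $[\varepsilon,1]$, we have $|p(-t)|\le3^{-k}p(t)$. Hence $S\ge1-9^{-k}$ there, and $S\le9^{-k}$ on $[-1,-\varepsilon]$. The function

$$\tfrac12-\sum_i\prod_jS(p_{ij}+\varepsilon)$$

is therefore at most $-1/3$ on $X_0$ and at least $1/3$ on $X_1$.

Each of its $k^2$ denominators is at least $p(0)^2=e^{-O(L^2)}$. Clearing them gives a separating polynomial with degree $O(L)$, coefficients at most $e^{O(L)}$, and margin $e^{-O(L^2)}$. Lemmas 6 and 7 apply.

**Part (c).** Here $\mathcal C=\{q\le0\}$, where

$$q(m)=\min_\theta\{\|m-\bar H\theta\|^2-\delta^2\|\theta\|^2\}=\|e\|^2-\|B\vartheta\|^2$$

for a matrix $B$ with $\|B\vartheta\|\ge\delta\|\vartheta\|$. Shortening $e$ as in Lemma 5 shows that $q\ge c\rho$ on $X_1$.

Take $F=q-c\rho/2$. Its estimator $\widehat F$ is quadratic and has exponential tails, uniformly over $m\in\Omega$. Clipping at $T=CL$, with $C$ large, therefore changes its mean by $o(\rho)$. Lemma 6 applies with $\Delta\asymp\rho/L$. ∎
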